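# Matching Bounds on Communication Rounds for Linear Complementarity Problems with Planar Grid Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far communication can be reduced for linear complementarity problems with the five-point or nine-point Laplacian on an $N\times N$ grid cut into $\ell\ge2$ strips. Each processor holds the data of one strip, computes without restriction, and broadcasts $SN$ bits per round, where $2\le S\le N$. The solution is assumed to be bounded by one. We prove that every method, deterministic or randomized, has worst-case error at least $(SR)^{-CR}$ after $R$ rounds, provided that $SR^{12}\le cN/\ell$. We also give a deterministic two-step method with error at most $(C\log^5N/S)^R$. Hence accuracy $\varepsilon\le1/S$ takes $\Theta(\log(1/\varepsilon)/\log S)$ rounds when $N$ is large and $\log^6(N/\varepsilon)\le S\le cN/(\ell\log^{12}(1/\varepsilon))$. In the same range, one round suffices for the linear system with the same matrix.

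*Mathematics subject classification:* 65Y05, 68Q11, 68W10, 90C33.

*Key words:* Linear complementarity problem, Obstacle problem, Parallel iteration, Communication complexity, Lower bound.

## 1. Introduction

For a real square matrix $A$ and a real vector $q$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with
$$z\ge0,\qquad r:=Az+q\ge0,\qquad z^Tr=0.$$
Discretized obstacle and seepage problems have this form; see [8]. The modulus-based splitting iteration of Bai [4] was turned into a parallel multisplitting method by Bai and Zhang [5]. Because exchanging data costs far more than arithmetic, Zhang [17] let each processor perform two sweeps between exchanges, and proved convergence for $H_+$-matrices. For the nine-point dam problem in [17], this saves between a third and a half of the exchanges. More than 45,000 remain on a $257\times385$ grid. Later developments are described in [9, 11], and linear convergence estimates for overlapping Schwarz methods are given in [3, 15].

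These works leave open how few exchanges an arbitrary method could use. For a linear system the answer is one, since each processor can condense its data onto the interfaces. We show that complementarity problems admit no such condensation, and we find the order of the number of exchanges that they need.

We take the nine-point matrix of [17, Example 5.2], or the five-point matrix, on an $N\times N$ grid cut into $\ell\ge2$ strips. A message has $SN$ bits, so $S$ measures its length against that of an interface. Local computation is free. Let $\mathcal E(R,S)$ be the smallest worst-case error after $R$ rounds, over problems whose solution is bounded by one. We prove that
$$(SR)^{-CR}\le\mathcal E(R,S)\le\Big(\frac{C\log^5N}{S}\Big)^R\qquad\text{if } S\ge2 \text{ and } SR^{12}\le cN/\ell. \tag{1.1}$$
The restriction on $S$ says that a message is appreciably shorter than the number of unknowns of a processor.

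For example, let $N$ be large, $\ell\le\sqrt N$ and $\varepsilon=N^{-2}$. Then $\Theta(\log N/\log\log N)$ rounds are necessary and sufficient for $S\approx\log^7N$. For $S\approx N^\delta$ with fixed $0<\delta<1/2$, the number is $\Theta(1/\delta)$. Within the stated range, the lower bound applies to any number of local sweeps, and to coarse spaces, extrapolation and Newton steps alike.

To our knowledge, no lower bound of this kind was known for obstacle problems. The multi-round bounds of [1] restrict the operations that a method may use. The closest unrestricted result that we know is due to Assadi, Karpov and Zhang [2]. For fixed $R$, they show that linear programs with two variables and $n$ constraints need $\Omega(n^{1/(2R)})$ bits in $R$ rounds. For $n=N^2$, this does not exceed the size of one interface.

Our lower bound is a reduction from pointer chasing [14]. The difficulty is that the matrix is fixed and the solution depends monotonically on the data. In the plane, such monotonicity obstructs the crossing of signals; see [13] for sandpiles. We store lookup tables in the order in which a free boundary releases grid points. We then obtain arbitrary functions, without crossings, by cancelling an increasing signal against a decreasing one.

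Section 2 fixes the notation and the model. Section 3 presents the two-step method, and Section 4 proves its convergence. Section 5 constructs networks inside the grid, which Section 6 uses to prove the lower bound. Section 7 contains some remarks.

## 2. Notations and Preliminaries

The letters $C$ and $c$ denote positive absolute constants, whose values may change unless they carry a subscript. Logarithms have base two, and $[T]=\{1,\dots,T\}$.

Points of $\mathbb Z^2$ are called *sites*. In the five-point case, $P(x,y)=1/4$ for the four axis neighbours $y$ of $x$. In the nine-point case, $P(x,y)=1/5$ for these and $P(x,y)=1/20$ for the four diagonal neighbours. All other entries vanish. Let $A$ be the restriction of $I-P$ to $V=[N]^2$. It is a symmetric nonsingular M-matrix with $A\mathbf 1\ge0$. Vectors on $V$ are extended by zero. A function $u$ is *harmonic* at $x$ if $u(x)=(Pu)(x)$.

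Distances in the plane are measured as follows.

- In the five-point case, $\|\cdot\|$ is the 1-norm, $e_1=(1,0)$ and $e_2=(0,1)$.
- In the nine-point case, $\|\cdot\|$ is the maximum norm, $e_1=(1,1)$ and $e_2=(1,-1)$.

In both cases, two sites are adjacent exactly when their distance is one, and $\|ae_1+be_2\|=|a|+|b|$.

The grid is cut into strips $V_1,\dots,V_\ell$ of consecutive columns, where $2\le\ell\le N$ and the widths differ by at most one. Let $\Gamma_k$ consist of the first and last columns of $V_k$. Put $V_k^\circ=V_k\setminus\Gamma_k$ and $\Gamma=\bigcup_k\Gamma_k$.

**Lemma 2.1.** ([8]). *If $B$ is a nonsingular M-matrix, then LCP$(q,B)$ has a unique solution. It is the least vector $z\ge0$ with $Bz+q\ge0$.*

We write $z(q)$ for the solution of LCP$(q,A)$, and call $q$ *admissible* if $\|z(q)\|_\infty\le1$.

**Definition 2.1.** Let $R\ge1$ and $S\ge2$ be integers. In an *$R$-round method of bandwidth $S$*, processor $k$ initially knows $A$, the partition, and the entries of $q$ on $V_k$. In each round, all processors simultaneously broadcast $SN$ bits each. At the end, each processor outputs a vector on its own strip. Local computation is unrestricted, and shared random bits are allowed.

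The method has *accuracy* $\varepsilon$ if, for every admissible $q$, its output is within $\varepsilon$ of $z(q)$ in the maximum norm with probability at least $1/2$. The infimum of the attainable accuracies is $\mathcal E(R,S)$.

For $D\subset V$ and data $y$ on $V\setminus D$, the *local solution* equals $y$ outside $D$ and satisfies the complementarity conditions on $D$. The following comparison properties are classical.

**Lemma 2.2.**

(i) *For all $q$ and $q'$, we have $\|z(q)-z(q')\|_\infty\le2\|A^{-1}(q-q')\|_\infty$.*

(ii) *Let $z,z'$ be the local solutions for the same $q$ and for data $y\le y'\le y+\Delta$, where $\Delta\ge0$ is a scalar. Then $z\le z'\le z+\Delta$, and the residuals satisfy $r'\le r$ on $D$.*

*Proof.* Put $w=A^{-1}(q-q')$. The vector $z(q)+w+\|w\|_\infty\mathbf 1$ is feasible for $q'$, so it dominates $z(q')$. Exchanging $q$ and $q'$ gives (i).

On $D$, the vector $z'$ is feasible for the data $y$, and $z+\Delta$ is feasible for the data $y'$. Hence $z\le z'\le z+\Delta$. If $r'_x>0$ at some $x\in D$, then $z'_x=z_x=0$, and so $r'_x=q_x-(Pz')_x\le r_x$. $\square$

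**Lemma 2.3.** ([12, Chapter 6]). *Let $x$ be a site and $\rho\ge1$.*

(i) *If $u\ge0$ is harmonic within distance $2\rho$ of $x$, then $u(y)\ge c\,u(x)$ for $\|y-x\|\le\rho$.*

(ii) *If $u$ is bounded, and harmonic at all sites at distance less than $\rho$ from $x$, then its second differences at $x$ along the axes are at most $C\|u\|_\infty/\rho^2$ in modulus.*

(iii) *If $D$ has diameter at most $\rho$, then the inverse of the restriction of $I-P$ to $D$ has entries in $[0,C\log(2\rho)]$ and row sums at most $C\rho^2$.*

For comparison, consider the linear system $Az+q=0$ with $\|z\|_\infty\le1$. Processor $k$ can eliminate the unknowns in $V_k^\circ$ and broadcast the condensed right-hand side on $\Gamma_k$. This consists of at most $2N$ numbers in $[-2,2]$. By Lemma 2.3(iii), one round therefore gives the error $CN^22^{-S/2}$.

## 3. The Two-Step Compressed Residual Iteration Method

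The processors maintain common lower and upper bounds for the solution on $\Gamma$. Between two exchanges, each of them solves its local problem once for each bound. It then sends a compressed form of the difference of the two residuals.

The compression uses the adaptive subdivision of tree codes [6] and the transposed interpolation of [7]. Let $\nu\ge0$ be a vector on $V_k^\circ$, and let $\tau>0$. Start with the squares of the dyadic subdivision of $\mathbb Z^2$ that meet $V_k^\circ$ and whose side is the largest power of two not exceeding $N/\ell$. Divide a square $Q$ into four as long as its side exceeds one and the sum of $\nu$ over $Q\cap V_k^\circ$ exceeds $\tau$.

In each final square $Q$, distribute every entry $\nu_x$ among the corners of the rectangle $Q\cap V_k^\circ$, using the bilinear interpolation weights of $x$. We call the result the *$\tau$-lumping* of $\nu$.

Let $1\le K\le N$, and let $C_0$ be a sufficiently large absolute constant. The *two-step compressed residual* (**TCR**) iteration method is as follows.

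**Method 3.1.** (The TCR Iteration Method for LCP$(q,A)$)

Step 1. *Set $y:=0$ on $\Gamma$ and $\Delta:=1$.*

Step 2. *Processor $k$ computes on $V_k^\circ$ the local solutions $z^-$ and $z^+$ for the data $y$ and $y+\Delta$ on $\Gamma$. With $r^\pm=Az^\pm+q$, it forms*
$$\hat q=r^--r^+\ \text{ on }V_k^\circ,\qquad \hat q=\min\{r^-,\Delta\}\ \text{ on }\Gamma_k.$$

Step 3. *Processor $k$ replaces $\hat q$ on $V_k^\circ$ by its $\tau$-lumping, where $\tau=\Delta/(C_0K\log^3N)$. It rounds all entries on $V_k$ to the nearest multiples of $\Delta/(C_0KN^2)$ and broadcasts the nonzero ones. Together, the messages define a vector $\tilde q$ on $V$.*

Step 4. *Every processor computes $\tilde e=z(\tilde q)$. After the last round, it outputs $z^-+\tilde e$ on its strip. Otherwise it sets*
$$y:=\max\{0,\ y+\tilde e-\Delta/(2K)\}\ \text{ on }\Gamma,\qquad \Delta:=\Delta/K,$$
*and returns to Step 2.*

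Step 2 needs no communication, because every neighbour of $V_k$ in $V$ lies in $V_k\cup\Gamma$.

## 4. Convergence Theorem

Let $z_*=z(q)$ and $r_*=Az_*+q$. The purpose of the second local solve is to give the correction problem a right-hand side whose total mass is proportional to the length of the interface.

**Lemma 4.1.** *Suppose that $0\le y\le z_*\le y+\Delta$ on $\Gamma$. Then $z_*-z^-=z(\hat q)$. Moreover, $|\hat q|\le\Delta$ on $\Gamma$, and*
$$\hat q\ge0\ \text{ on }V_k^\circ,\qquad\sum_{x\in V_k^\circ}\hat q_x\le2N\Delta. \tag{4.1}$$

*Proof.* By Lemma 2.2(ii), we have $0\le z^-\le z_*\le z^+\le z^-+\Delta$ on $V$, and $0\le r^+\le r_*\le r^-$ outside $\Gamma$. Hence $e=z_*-z^-$ satisfies $0\le e\le\min\{z_*,\Delta\}$ and $|Ae|\le\Delta$. Furthermore,
$$Ae+\hat q=r_*-r^+\ \text{ outside }\Gamma,\qquad Ae+\hat q=\min\{r_*,Ae+\Delta\}\ \text{ on }\Gamma.$$
Thus $0\le Ae+\hat q\le r_*$. Since $z_*^Tr_*=0$, it follows that $e=z(\hat q)$. It also follows that $\hat q\ge-Ae\ge-\Delta$.

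Put $w=z^+-z^-$, so that $\hat q=Pw-w$ on $V_k^\circ$. Sum this identity over $V_k^\circ$. As the column sums of $P$ equal one, the result is at most $\sum_{x\in\Gamma_k}w_x\le2N\Delta$. $\square$

**Lemma 4.2.** *Suppose that (4.1) holds. Then the $\tau$-lumping has at most $CN(1+(\Delta/\tau)\log N)$ nonzero entries in each strip. Lumping in all strips changes $A^{-1}\hat q$ by at most $C\tau\log^3N$ in the maximum norm.*

*Proof.* In each strip, at most $2N\Delta/\tau$ squares of any given side are divided. This proves the first assertion.

Fix $v\in V$ and put $G(x)=(A^{-1})_{vx}$, so that $0\le G\le C\log N$. Extend $G$ to $\mathbb Z^2$ by odd reflections in the lines on which a coordinate is a multiple of $N+1$. The extension is harmonic except at $v$ and its images. No image is closer than $v$ to a site of $V$. By Lemma 2.3(ii), the second differences of $G$ at a site of $V$ at distance $\rho$ from $v$ are at most $C\rho^{-2}\log N$.

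Lumping replaces $G$ by its bilinear interpolant on each final rectangle. Squares of side one cause no error. A final square of side $s>1$ has mass at most $\tau$. If its distance from $v$ is $\rho$, it therefore contributes at most
$$C\tau\min\{1,s^2/\rho^2\}\log N.$$
Each square meets at most two strips, and $O(\rho^2/s^2)$ squares of side $s$ lie within distance $\rho\ge s$ of $v$. Summing over dyadic ranges of $\rho$, and then over $s$, gives $C\tau\log^3N$. $\square$

**Theorem 4.1.** *For admissible $q$, the error of Method 3.1 after $R$ rounds is at most $K^{-R}$. Each message has at most $CKN\log^5N$ bits. Consequently,*
$$\mathcal E(R,S)\le(C\log^5N/S)^R\qquad\text{for }2\le S\le N.$$

*Proof.* The hypothesis of Lemma 4.1 holds initially. Suppose that it holds at the start of a round. For large $C_0$, Lemmas 4.2 and 2.3(iii) give $\|A^{-1}(\tilde q-\hat q)\|_\infty\le\Delta/(4K)$. Lemmas 4.1 and 2.2(i) then yield
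$$\|z^-+\tilde e-z_*\|_\infty\le\Delta/(2K).$$
Hence Step 4 restores the hypothesis with $\Delta/K$ in place of $\Delta$. The error bound follows by induction.

A message has $O(KN\log^4N)$ entries. Each consists of a position and an integer of modulus $O(KN^3)$, so it takes $O(\log N)$ bits. For the last assertion, take $K=cS/\log^5N$. If this is less than one, the zero vector already satisfies the bound. $\square$

## 5. Networks in the Grid

A large entry of $q$ forces the solution to vanish at that site. We use such sites to carve a network out of the grid.

The weight of a walk is the product of the entries of $P$ along its steps. For a finite set $D$ of sites, let $W_D(x,y)$ be the total weight of the walks of positive length from $x$ to $y$ whose intermediate sites lie in $D$. It is symmetric in $x$ and $y$. If $v\notin D$, then $W_D(\cdot,v)$ agrees on $D$ with the function that is harmonic on $D$, equals one at $v$, and vanishes elsewhere.

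A *network* for a graph consists of

- a site for each vertex $v$, called a *terminal* and also denoted by $v$;
- a set $D_e$ for each edge $e$, called a *link*;
- a set $D_v$ for each vertex $v$, called a *chamber*.

These parts are pairwise disjoint. No two are adjacent, except that a terminal may be adjacent to its own links and its own chamber. All other sites are *walls*. For an edge $e=\{v,w\}$ and a terminal $v$, put
$$\omega_e=W_{D_e}(v,w),\qquad d_v=1-\sum_{e\ni v}W_{D_e}(v,v).$$
If $u$ vanishes on the walls and is harmonic on the links, then
$$(Au)(v)=d_vu(v)-\sum_{x\in D_v}P(v,x)u(x)-\sum_{e=\{v,w\}}\omega_eu(w). \tag{5.1}$$
We call $\omega_e$ the *coupling* of $e$, and the last sum the *inflow* at $v$.

Let $L\ge4$ be a power of two. The graph $\mathcal G_L$ has three vertices $g_{ab},\mu_{ab},\sigma_{ab}$ for each *cell* $(a,b)$ with $0\le a,b<L$. Let $\lambda(a)$ be the largest power of two dividing $a$. The edges, and the numbers $\lambda_e$ attached to them, are

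- the internal edges $\{g_{ab},\mu_{ab}\}$ and $\{\mu_{ab},\sigma_{ab}\}$, with $\lambda_e=0$;
- the horizontal edges $\{\sigma_{a-1,b},g_{ab}\}$ for $a\ge1$, with $\lambda_e=\lambda(a)$;
- the vertical edges $\{\sigma_{a,b-1},\mu_{ab}\}$ for $b\ge1$, with $\lambda_e=\lambda(b)$.

The first lemma places all cells astride one straight line without weakening the couplings too much.

**Lemma 5.1.** *Let $m\ge\max\{L,C\}$ be an integer. Fix a vertical grid line, and choose one of its two sides for each cell. Then $\mathcal G_L$ has a network in a square of side at most $CmL^4$, centred at any given site of the line, with the following properties.*

(i) *The terminals $g_{ab},\mu_{ab}$ and their chambers lie strictly on the chosen side. The terminal $\sigma_{ab}$ and its chamber lie strictly on the other side. Any two terminals differ by at least $m$ in some coordinate.*

(ii) *Every edge satisfies $\omega_e\ge m^{-C_1}\exp(-C_1\lambda_e)$.*

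(iii) *Every chamber $D_v$ contains at least $c_1m^2$ sites $x$ with $W_{D_v}(v,x)\ge m^{-C_1}$.*

(iv) *Every terminal is within distance two of a wall.*

*Proof.* We first draw the graph by noncrossing polygonal arcs. Each terminal receives one extra arc with a free end, which will give its chamber. An aligned block of $2^k\times2^k$ cells is drawn in a square of side $s_k=10^ks_0$ centred on the line. Edges leaving the block pass through *ports*, which are the midpoints of $2^k$ equal parts of each side. Edges leaving the whole array are drawn too, and are discarded at the end.

For $k=0$, a cell with its four outer edges is a plane tree whose outer edges occur in the order left, bottom, right, top. For each choice of side, fix a drawing of it in one common square, as follows.

- The centre and the terminals are integer points, and the side of the square is an integer.
- The terminals lie on the required sides, at distance at least three from the line.
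- The arcs at a terminal start with unit segments in different directions among $\pm e_1,\pm e_2$. The chamber arc consists of such a segment alone.
- Arcs meet the boundary only at the ports, and at right angles.

Enlarge this drawing by the factor $m$. This defines $s_0$.

For $k\ge1$, first put the four smaller squares at the centres of the quadrants of the large one. Join facing ports by parallel segments. Join the outward ports, in order, to the ports of the large square by straight segments. These segments have length at most $Cs_k$ and mutual distance at least $cs_k2^{-k}$.

Now apply a piecewise linear homeomorphism of the large square which is the identity near its boundary and a translation near each smaller square. Choose it to move their centres onto the line, at heights $\pm s_{k-1}$ and $\pm3s_{k-1}$ from the centre. One such map, rescaled, serves for all $k$, so its bi-Lipschitz constant is absolute. We call the images of the segments the *pieces of level $k$*.

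For a point $x$ of an arc, let $\delta(x)$ be its distance from the union of the other arcs. Pieces of consecutive levels are straight near their common boundary and meet it at angles bounded away from zero. Different arcs use different ports. Apart from the pieces of the same block, its parent and its children, all pieces are at distance at least $cs_k$ from a piece of level $k$. Therefore $\delta\ge cs_k2^{-k}$ on pieces of level $k\ge1$. In a cell, $\delta\ge cm$ except on the initial segments, where $\delta$ is comparable to the distance from the terminal.

An edge $e$ has at most two pieces of each level $k\ge1$, and has them only when $2^k\le2\lambda_e$. Hence, with $\lambda_e=0$ for chamber arcs,
$$\int_e\frac{ds}{\max\{1,\delta\}}\le C(\log m+\lambda_e). \tag{5.2}$$

To each arc, assign all sites within distance $\delta(x)/10$ of some nonterminal point $x$ of that arc. Suppose that sites $y,y'$ arise from points $x,x'$ of different arcs. Then $\|y-y'\|\ge0.8\|x-x'\|$. Either $\|x-x'\|\ge cm$, or both points lie on initial segments at one terminal. In the latter case each is at distance at least $1/1.1$ from the terminal, since its ball contains a site. Thus $\|x-x'\|\ge2/1.1$. In both cases $\|y-y'\|>1$.

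No assigned set contains a terminal or is adjacent to a terminal outside its own arc. So we have a network, and its size is at most $Cm10^{\log L}\le CmL^4$. A chamber lies within distance $1.1m$ of its terminal, which gives (i). The site $v+e_1+e_2$ is a wall, which gives (iv).

Finally, let $D$ be the set of an arc that starts at $v$, and follow the harmonic function $W_D(\cdot,v)$ along the arc. The nonterminal sites on the initial segments belong to $D$, and each step along them loses a factor of at most 20. This handles a bounded number of sites at each terminal end. On the rest of the arc we have $\delta\ge1000$. There we move in steps of length $\delta/100$ and apply Lemma 2.3(i) at the nearest sites.

Since $\delta$ is 1-Lipschitz, (5.2) bounds the number of steps by $C(\log m+\lambda_e)$. This proves (ii). One more application of Lemma 2.3(i), at the free end of a chamber arc where $\delta\ge cm$, proves (iii). $\square$

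Couplings can be adjusted by turning sites of a link into walls. We call this *thinning*. It preserves (i), (iii) and (iv).

**Lemma 5.2.** *Let a link of this network have at most $Z$ sites, and let $2(4/5)^{m-1}\le\tau\le\omega_e$. Then the link can be thinned so that its coupling lies in $[\tau/(2Z),\tau]$.*

*Proof.* Suppose that the current coupling $\omega$ exceeds $\tau$. The link meets at least $m-1$ parallel grid lines strictly between its terminals, say columns. From the highest site of the link in such a column, the random walk steps upward into a wall with probability at least $1/5$. Thus the walks counted in $\omega$ that visit every site of the link have total weight at most $(4/5)^{m-1}\le\omega/2$.

It follows that some site is avoided by walks of total weight at least $\omega/(2Z)$. Delete that site, and repeat until the coupling is at most $\tau$. $\square$

Next we show that a chamber can store a table. Put
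$$T=\lfloor c_1m^2/L\rfloor,$$
and write $\partial U(k)=U(k+1)-U(k)$ for functions on $[T]$.

**Lemma 5.3.** *Let $v$ be a terminal of the network, whose links may have been thinned. There are numbers $\kappa(1),\dots,\kappa(T-1)\in[1/400,1]$, which depend only on $D_v$ and $d_v$ and differ pairwise by at most $1/L$, with the following property.*

*Let $U,F:[T]\to[-1/100,1/100]$, with $U$ strictly increasing, satisfy*
$$\Big|\frac{\partial F(k)}{\partial U(k)}-\kappa(k)\Big|\le m^{-C_2},\qquad1\le k<T. \tag{5.3}$$
*Then there is a vector $\varphi$ on $D_v\cup\{v\}$, with $|\varphi|\le1/4$, such that for every $p\in[T]$ some function $u$, equal to $U(p)$ at $v$ and zero on the walls, satisfies*
$$0\le u\le1/50,\quad Au+\varphi\ge0,\quad u\,(Au+\varphi)=0\quad\text{on }D_v, \tag{5.4}$$
$$d_vU(p)-\sum_{x\in D_v}P(v,x)u(x)+\varphi(v)=F(p). \tag{5.5}$$
*The same holds for strictly decreasing $U$, with the numbers $\kappa(k)$ in reverse order.*

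*Proof.* Choose sites $x_1,\dots,x_{LT}$ of $D_v$ successively, and put $B_j=\{x_1,\dots,x_j\}$. Let $x_j$ maximize $W_{B_{j-1}}(v,x)$ over $x\in D_v\setminus B_{j-1}$, and call the maximum $\pi_j$.

Some site $y$ from Lemma 5.1(iii) lies outside $B_{j-1}$. Split the walks from $v$ to $y$ at their first site in $D_v\setminus B_{j-1}$. Lemma 2.3(iii) then gives
$$m^{-C_1}\le W_{D_v}(v,y)\le Cm^2\pi_j.$$
Counting the loops at $v$ that visit $x_j$ exactly once, we obtain
$$\gamma_j:=W_{B_j}(v,v)-W_{B_{j-1}}(v,v)\ge\pi_j^2\ge2m^{-C_2}.$$
By Lemma 5.1(iv), the walk from $v$ reaches a wall before returning with probability at least $1/400$. Hence $d_v-\sum_j\gamma_j\ge1/400$. In particular, there is an index $j_0$ with
$$\gamma_{j_0+1}+\dots+\gamma_{j_0+T-1}\le1/L.$$
From now on we use only the indices $j<j_0+T$.

Let $h_j$ be harmonic on $B_j$, equal to one at $v$, and zero elsewhere. Then $0\le h_{j-1}\le h_j\le1$. For thresholds $\theta_1\le\theta_2\le\cdots$, define
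$$u_s=s\,h_0+\sum_j(s-\theta_j)_+(h_j-h_{j-1}).$$
For $\theta_i<s<\theta_{i+1}$, the derivative of $u_s$ with respect to $s$ is $h_i$. Now $Ah_i$ vanishes on $B_i$ and is nonpositive on $D_v\setminus B_i$. Therefore $(Au_s)(x_j)$ is nonincreasing in $s$, and is constant for $s\ge\theta_j$. Also, $u_s(x_j)=0$ for $s\le\theta_j$.

Set $\varphi(x_j)=-(Au_{\theta_j})(x_j)$, and $\varphi=1/4$ on the unused sites of $D_v$. If $s$ and all thresholds lie in $[U(1),U(T)]$, then $u_s$ satisfies (5.4). Moreover,
$$\Lambda(s):=d_vs-\sum_{x\in D_v}P(v,x)u_s(x)=d_vs-\sum_j\gamma_j(s-\theta_j)_+.$$

Take $\theta_j=U(1)$ for $j\le j_0$, and $\theta_{j_0+k}\in[U(k),U(k+1)]$. As $\theta_{j_0+k}$ varies in this interval, the mean slope of $\Lambda$ over the interval takes every value within $\gamma_{j_0+k}/2$ of
$$\kappa(k):=d_v-\sum_{j<j_0+k}\gamma_j-\tfrac12\gamma_{j_0+k}.$$
The other mean slopes do not change. By (5.3), we can therefore make the $k$-th mean slope equal to $\partial F(k)/\partial U(k)$ for every $k$. The choice $\varphi(v)=F(1)-\Lambda(U(1))$ gives (5.5). For decreasing $U$, reverse the order of $[T]$. $\square$

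## 6. Lower Bound Theorems

In the pointer chasing problem, there are tables $f_1,\dots,f_{L-1}:[T]\to[T]$. Alice holds those of odd index and Bob those of even index. The pointers are
$$p_0=1,\qquad p_t=f_t(p_{t-1}).$$
Since $L$ is even, Alice holds the last table.

We need a version of the bound of Nisan and Wigderson [14] for many independent instances. The argument is standard; see also [10, 16].

**Lemma 6.1.** *Consider $J$ instances in which all table entries are independent and uniform. Suppose that Alice and Bob send $B$ bits in total, in $L-2$ rounds of simultaneous messages of fixed lengths. Bob then guesses $p_{L-1}$ in every instance. His probability of success, averaged over the instances, is at most*
$$\frac1T+L\sqrt{\frac{B+JL\log T}{JT}}.$$

*Proof.* By averaging, we may fix the random bits. Let $H_t$ consist of the messages of the first $t$ rounds and the pointers $p_1^j,\dots,p_t^j$ of all instances $j$. Each item is a function of one party's input and the earlier items. Hence the two inputs are independent given $H_t$.

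Let $\epsilon_t$ be the expected total variation distance between the law of $p^j_{t+1}$ given $H_t$ and the uniform law, averaged over $j$. Then $\epsilon_0=0$.

For $t\ge1$, let $H'$ consist of $H_{t-1}$ and the message sent in round $t$ by the holder of $f_{t+1}$. By conditional independence, the law of $p_t^j$ is the same given $H'$ as given $H_{t-1}$. Likewise, the law of $f_{t+1}^j$ is the same given $H_t$ as given $H'$.

Let $\psi_j(x)\in[0,1]$ be the distance from uniform of the law of $f^j_{t+1}(x)$ given $H'$. Then
$$\epsilon_t=\frac1J\sum_j\mathbb E\,\psi_j(p_t^j)\le\epsilon_{t-1}+\frac1{JT}\sum_{j,x}\mathbb E\,\psi_j(x).$$
The $JT$ table entries are independent. So the sum of their mutual informations with $H'$ is at most the entropy of $H'$, which is at most $B+JL\log T$. By the inequalities of Pinsker and Jensen, the last average is at most the square root in the statement.

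Given $H_{L-2}$, Bob's guess is independent of $p^j_{L-1}$. His average probability of success is therefore at most $1/T+\epsilon_{L-2}$. $\square$

We now encode one instance in a network. Give one side of the line to Alice and the other to Bob. The *stage* of the cell $(a,b)$ is $t=a+b-(L-1)$. In Lemma 5.1, choose Alice's side for odd $t$ and Bob's side for even $t$.

Retain the cells of positive stage. In stage zero, retain only the terminals $\sigma_{ab}$, without their chambers. Retain the links between retained terminals, and turn everything else into walls. The last terminal $\sigma_*=\sigma_{L-1,L-1}$ lies on Bob's side.

**Lemma 6.2.** *Let $m\ge C_3L$. There are a thinning of the links and a function $U_*$ on $[T]$, both independent of the tables, such that the values of $U_*$ differ pairwise by at least $m^{-CL}$ and the following holds. For all tables, there are a vector $\varphi$ on the terminals and chambers and a function $u$, with $|\varphi|\le1/4$ and $|u|\le1/50$, such that:*

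(i) *$u$ vanishes on the walls, is harmonic on the links, satisfies $Au+\varphi=0$ at the terminals, and satisfies (5.4) in the chambers;*

(ii) *on each party's side, $\varphi$ depends only on that party's tables;*

(iii) *$u(\sigma_*)=U_*(p_{L-1})$.*

*Proof.* Let $M=m^E$, where the absolute constant $E$ is chosen large before $C_3$. We write $X\lesssim Y$ for $|X|\le m^CY$ with $C$ independent of $E$, and $X\asymp Y$ if also $Y\lesssim X$. Put
$$w_a=M^{-1}\exp(-C_1\lambda(a)),\qquad \xi_{ab}=M^{-(a+b)}\prod_{i=1}^aw_i\prod_{j=1}^bw_j.$$
Then
$$w_a\xi_{a-1,b}=w_b\xi_{a,b-1}=M\xi_{ab}. \tag{6.1}$$

Each terminal $v$ will receive a strictly monotone *profile* $U_v$ on $[T]$. Its increments will have the sign $(-1)^a$ at $\mu_{ab}$ and $\sigma_{ab}$, and the opposite sign at $g_{ab}$. Let $\kappa_v$ denote the numbers of Lemma 5.3 for that direction.

For a cell of positive stage, let $\alpha$ and $\beta$ be the couplings of its incoming horizontal and vertical links. Let $\zeta$ and $\eta$ be those of $\{g,\mu\}$ and $\{\mu,\sigma\}$. We omit the subscript $ab$ when it is clear. The internal links are not thinned, so $\zeta\asymp\eta\asymp1$.

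*Choice of the links.* We apply Lemma 5.2, with $Z\le m^C$, to targets $\tau\asymp w_a$ for horizontal links and $\tau\asymp w_b$ for vertical links. For large $E$, such a target is below the bound in Lemma 5.1(ii). It is also at least $m^{-E-C}\exp(-C_1L)$, which exceeds $2(4/5)^{m-1}$ for large $C_3$. So the lemma applies.

First thin the horizontal links so that $\alpha\asymp w_a$. This fixes all the numbers $\kappa_g$. We next construct positive numbers $X_{ab}(k)$, for $1\le k<T$, such that every cell of positive stage satisfies
$$\alpha\zeta\,X_{a-1,b}(k)=\kappa_g(k)\,\beta\,X_{a,b-1}(k). \tag{6.2}$$

Treat each stage separately, in order of increasing $a$. In its first cell, put $X(k)=\xi$ for all $k$. To pass from $(a-1,b)$ to $(a,b-1)$, thin the vertical link entering $(a,b)$ with the target
$$\tau=\frac{\alpha\zeta X_{a-1,b}(1)}{\kappa_g(1)\,\xi_{a,b-1}},$$
and define $X_{a,b-1}$ by (6.2). Then $X_{a,b-1}(1)/\xi_{a,b-1}=\tau/\beta$ lies in $[1,2Z]$. Thus the errors of thinning do not accumulate, and (6.1) shows inductively that $\tau\asymp w_b$.

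Each ratio $X_{ab}(k)/X_{ab}(1)$ is a product of at most $L$ factors between $(1+400/L)^{-1}$ and $1+400/L$. Consequently,
$$X_{ab}(k)\asymp\xi_{ab},\qquad \alpha X_{a-1,b}(k)\asymp\beta X_{a,b-1}(k)\asymp M\xi_{ab}. \tag{6.3}$$
All links, and hence all numbers $\kappa_v$, are now fixed.

*Choice of the profiles.* Define $U_\sigma$ in every retained cell, and $U_\mu$ and $F_\mu$ in every cell of positive stage, by the value zero at $1$ and the increments
$$\partial U_\sigma=(-1)^aX_{ab},\qquad \eta\,\partial U_\mu=\kappa_\sigma\,\partial U_\sigma,\qquad \partial F_\mu=\kappa_\mu\,\partial U_\mu. \tag{6.4}$$
These functions do not depend on the tables, and they are $\lesssim\xi_{ab}$. In a cell of stage $t\ge1$, define $U_g$ by
$$\zeta U_g(p)=-\beta U_{\sigma_{a,b-1}}(p)+(F_\mu-\eta U_\sigma)(f_t(p)). \tag{6.5}$$
The first term will cancel the other signal entering $\mu$. The much smaller second term carries the table. Finally, put
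$$F_g(p)=\alpha U_{\sigma_{a-1,b}}(p)+\zeta U_\mu(f_t(p)), \tag{6.6}$$
$$F_\sigma(p)=\eta U_\mu(p)+\alpha_{a+1,b}U_{g_{a+1,b}}(p)+\beta_{a,b+1}U_{\mu_{a,b+1}}(f_{t+1}(p)). \tag{6.7}$$
Terms that refer to absent terminals are omitted. Formula (6.7) is also used in stage zero.

*Choice of $\varphi$.* We verify (5.3) at every terminal of positive stage. At $\mu$, it holds exactly by (6.4). At $g$, equations (6.3), (6.5) and (6.6) give
$$\zeta\,\partial U_g=(-1)^{a-1}\beta X_{a,b-1}\big(1+O(m^C/M)\big),$$
$$\partial F_g=(-1)^{a-1}\alpha X_{a-1,b}\big(1+O(m^C/M)\big).$$
For large $E$, the profile $U_g$ is therefore strictly monotone in the required direction. By (6.2), we have $\partial F_g/\partial U_g=\kappa_g+O(m^C/M)$.

At $\sigma$, the last two terms of (6.7) are $\lesssim\xi_{ab}/M^2$ by (6.1). Hence (6.4) gives $\partial F_\sigma/\partial U_\sigma=\kappa_\sigma+O(m^C/M^2)$.

Thus (5.3) holds everywhere for large $E$. All the functions $U_v,F_v$ are $\lesssim M\xi_{ab}\le1/M$, so they are bounded by $1/100$. Lemma 5.3 now supplies $\varphi$ at all terminals and chambers of positive stage. In stage zero, put $\varphi(\sigma)=F_\sigma(1)$.

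In stage $t$, the data at $\mu$ depend on no table, those at $g$ depend only on $f_t$, and those at $\sigma$ depend only on $f_{t+1}$. Our choice of sides therefore gives (ii).

*Verification.* In each cell of stage $t$, set
$$u(g)=U_g(p_{t-1}),\qquad u(\mu)=U_\mu(p_t),\qquad u(\sigma)=U_\sigma(p_t)$$
at the terminals that are present. Extend $u$ by zero on the walls, harmonically on the links, and by Lemma 5.3 in the chambers.

By (6.6) and (6.7), the inflows at $g$ and $\sigma$ are $F_g(p_{t-1})$ and $F_\sigma(p_t)$. By (6.5), the inflow at $\mu$ is
$$\zeta U_g(p_{t-1})+\beta U_{\sigma_{a,b-1}}(p_{t-1})+\eta U_\sigma(p_t)=F_\mu(p_t).$$
So (5.1) and (5.5) give $Au+\varphi=0$ at the terminals of positive stage. In stage zero this holds because $U_\sigma(p_0)=0$. This proves (i), and (iii) holds with $U_*=U_{\sigma_*}$.

Since $\sum_{a=1}^{L-1}\lambda(a)=\frac12L\log L$, the increments of the monotone function $U_*$ have modulus at least
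$$m^{-C}\xi_{L-1,L-1}=m^{-C}M^{-4(L-1)}\exp(-C_1L\log L).$$
As $E$ is now fixed and $m\ge L$, this is at least $m^{-CL}$ for a larger absolute constant $C$. $\square$

**Theorem 6.1.** *Let $A$ be the five-point or nine-point matrix, and let the grid be cut into $\ell\ge2$ strips as in Section 2. If $R\ge1$, $S\ge2$ and $SR^{12}\le cN/\ell$, then*
$$\mathcal E(R,S)\ge(SR)^{-CR}.$$
*This remains true if $q$ is further restricted by $\|q\|_\infty\le1$.*

*Proof.* Let $L$ be the least power of two with $L\ge R+2$, and put $m=C_4SL^8$ for a large integer $C_4$. The network occupies a square of side at most $CC_4SL^{12}$. For small $c$, this is less than half the width of a strip. We can therefore place
$$J\ge c'\ell N/(mL^4)$$
disjoint, mutually nonadjacent networks in $V$, centred on the last columns of $V_1,\dots,V_{\ell-1}$. Here $c'>0$ is absolute and independent of $C_4$. All remaining sites are walls. Alice owns the odd strips and Bob the even ones.

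Given $J$ instances of pointer chasing, apply Lemma 6.2 to each network. Extend $\varphi$ by zero on the links and by $1/4$ on the walls. Let $o$ equal $1/4$ on the links and terminals and zero elsewhere. Put
$$q=\varphi-Ao,\qquad z=u+o.$$
Then $Az+q=Au+\varphi$. This residual vanishes on the links and terminals, where $z>0$. It is positive on the walls, where $z=0$. In the chambers, (5.4) holds and $z=u$. Hence $z=z(q)$. Both $\|z\|_\infty$ and $\|q\|_\infty$ are at most one.

The vector $o$ does not depend on the tables. By Lemma 6.2(ii), each party can therefore compute $q$ on its own strips without communication.

Suppose that an $R$-round method of bandwidth $S$ has accuracy less than half the separation $m^{-CL}$ in Lemma 6.2. The parties can simulate it in $L-2$ rounds with $B\le L\ell SN$ bits. With probability at least $1/2$, Bob then reads all final pointers from his outputs at the terminals $\sigma_*$.

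On the other hand,
$$\frac{B+JL\log T}{JT}\le\frac{CSL^6}{m}+\frac{CL^2\log m}{m^2}\le\frac{C}{C_4L^2}.$$
For large $C_4$, Lemma 6.1 bounds his average probability of success by a number below $1/2$. This is a contradiction. Thus $\mathcal E(R,S)\ge\frac12m^{-CL}$. Since $L\le6R$ and $S\ge2$, the theorem follows. $\square$

Theorems 4.1 and 6.1 prove (1.1). They also determine the number of rounds.

**Theorem 6.2.** *Let $A$ and the $\ell\ge2$ strips be as in Section 2. Suppose that $N\ge C$, $0<\varepsilon\le1/S$ and*
$$\log^6(N/\varepsilon)\le S\le\frac{cN}{\ell\log^{12}(1/\varepsilon)}.$$
*Then the least number of rounds in which a method of bandwidth $S$ attains accuracy $\varepsilon$ is*
$$\Theta\Big(\frac{\log(1/\varepsilon)}{\log S}\Big),$$
*with absolute constants. The deterministic Method 3.1 attains this order.*

*Proof.* In Theorem 4.1 we have $K=cS/\log^5N\ge cS^{1/6}\ge S^{1/7}$ for large $N$. So $\lceil7\log(1/\varepsilon)/\log S\rceil$ rounds suffice.

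Conversely, suppose that $R$ rounds suffice. If $R\ge\log(1/\varepsilon)$, there is nothing to prove. Otherwise $R\le S$ and Theorem 6.1 applies. It gives $\varepsilon\ge S^{-2CR}$, which is the required bound. $\square$

## 7. Concluding Remarks

(1) In the range of Theorem 6.2, the linear system needs one round and the complementarity problem needs $\Theta(\log(1/\varepsilon)/\log S)$ rounds. Additional local work, as proposed in [17], can reduce the number of exchanges to this order and no further.

(2) Fix $R$, let $N/\ell$ be large, and take the largest $S$ allowed in Theorem 6.1. Then an accuracy better than $N^{-CR}$ in $R$ rounds requires messages of $\Omega(N^2/\ell)$ bits. This is proportional to the number of all unknowns of a processor.

(3) The lower bound concerns the worst case, and its constants are large. It does not exclude faster convergence for smooth data. The best constant in the exponent of (1.1) remains open.

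(4) Method 3.1 is optimal in order with respect to rounds only. In Step 4 every processor solves a global problem with a sparse right-hand side. We have not tested the method numerically and make no claim about its computing time.
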